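# The Price of Forgetting: Sharp Lower Bounds for Stabilizers of Subgradient Descent

Claude

*Autonomous unpublished manuscript*

## Abstract

Block, Foster, Krishnamurthy, Simchowitz and Zhang showed that an exponential moving average (EMA) of subgradient iterates misses the optimal rate on nonsmooth convex problems. We extend their lower bound from EMA to every post-processing rule with short memory, and we find its leading constant. Under the standard step sizes $\eta_t$, any rule that reads $m$ predetermined iterates out of $T$ has worst-case error at least $(\frac14-o(1))G^2\eta_T\log(T/m)$ as $T/m\to\infty$, where $G$ bounds the gradients. The rule may be nonlinear and randomized, may read its iterates from anywhere in the run, and may see the whole loss curve. The bound holds with or without strong convexity, needs dimension only polylogarithmic in $T$, and extends to nonincreasing step sizes. EMA attains it, including the constant.

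## 1 Introduction

The output of a training run is often computed from its iterates after the fact. Common choices are EMA, bias-corrected EMA (Block and Zhang, 2025), and averages of saved checkpoints (Kaddour, 2022). Block et al. (2023) call such filters *stabilizers*.

Their Theorem 2 shows that EMA is suboptimal for nonsmooth convex optimization. It concerns the step sizes $1/t$ (strongly convex) and $1/\sqrt t$ (convex), in dimension $T$. EMA with parameter $T^{-\beta}$ or $t^{-\beta}$, for fixed $\beta\in(0,1)$, loses a factor of order $\log T$. Every constant parameter loses at least a factor of order $\log\log T$.

That proof uses the fact that EMA is a convex combination concentrated on the final iterates. It does not rule out gains from extrapolating, spreading checkpoints over the run, or merging them nonlinearly. So we ask:

> *Is the logarithmic loss a defect of exponential averaging, or must every stabilizer that forgets most of the trajectory pay it? How large is it exactly?*

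### 1.1 Contributions

**A lower bound for every stabilizer.** Theorem 1 applies to arbitrary functions of $m$ predetermined iterates, and tolerates weak dependence on all the others. It covers general nonincreasing schedules. For the standard schedules it reduces the dimension from $T$ to $O(\log^6T)$.

**Sharp constants.** Theorem 2 gives matching upper bounds. The errors in the theorem of Block et al. are asymptotically $\frac{1-\beta}{4}G^2\eta_T\log T$ and, for the best constant parameter, $\frac14G^2\eta_T\log\log T$. Their statement displays the factor $\beta$; the correct dependence is $1-\beta$.

**Retuning does not remove the loss.** By Theorem 3, no admissible horizon-free schedule attains the optimal rate with a stabilizer of memory $o(T)$.

### 1.2 Related work

The closest result is due to Harvey et al. (2019), on which Block et al. build. For the two standard schedules, they show that convex combinations of the *last* $m$ iterates lose a factor $\Omega(\log(T/m))$ in dimension $T$. Averaging a constant fraction of the run removes the loss (Rakhlin et al., 2012; Shamir and Zhang, 2013).

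Much subsequent work treats the last iterate. Zamani and Glineur (2025) find its exact error for constant steps, where the constant $1/4$ already appears. Kornowski and Shamir (2026) and de Feo (2026) determine its horizon-free rates, $\sqrt{\log T/T}$ and $\log T/T$. Those two papers allow nonmonotone schedules but fix the output rule, so they are complementary to Theorem 3. Beretta et al. (2026) determine the dependence on dimension for constant steps.

Our proofs borrow several ideas:

- Raising coordinates that then drain slowly comes from Harvey et al.
- Beretta et al. climb by rapid oscillation, over geometric time scales, in low dimension.
- Lemma 1 is a one-sided version of the ball-growth construction of Sandier (1998) and Jerrard (1999).
- The upper bound uses the Moreau-envelope potential of Grimmer and Shen (2026) and Condat and Richtárik (2026), a relative of the moving comparator of Zamani and Glineur.
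- The deduction of Theorem 3 follows the pattern of Kornowski and Shamir and of de Feo.

## 2 Preliminaries

**Problem class.** Fix $G,R>0$ and $\mu\ge0$ with $\mu R\le G$. An instance has a closed convex domain $\mathcal K\subset\mathbb R^d$ of diameter at most $2R$, an initial point $\theta_1\in\mathcal K$, and an objective $F$ that is $\mu$-strongly convex and $G$-Lipschitz on $\mathcal K$. The case $\mu=0$ means convex. The iterates are
$$\theta_{t+1}=\Pi_{\mathcal K}(\theta_t-\eta_tg_t),\qquad \|g_t\|\le G,\qquad \mathbb E[g_t\mid\text{past}]\in\partial F(\theta_t).$$
We write $\theta^\star$ for a minimizer and $F^\star$ for the minimum on $\mathcal K$.

**Schedules.** A schedule is *admissible* if it is positive and nonincreasing, $G\eta_1\le R$, and either $\mu\eta_1\le\frac23$ or $\frac13\le\mu\eta_2\le\frac23$. The *standard* schedules, both admissible, are
$$\eta_t=\frac{R}{G\sqrt t}\quad(\mu=0),\qquad\qquad \eta_t=\frac1{\mu t}\quad(\mu>0,\ R=G/\mu).$$

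**Stabilizers.** A stabilizer $\mathcal A$ maps the iterates $\theta_1,\dots,\theta_T$ and the losses $F(\theta_1),\dots,F(\theta_T)$ to a point of $\mathcal K$. It may also use $\mathcal K$, the schedule, and an independent random seed. Let $\mathrm{Err}_T(\mathcal A)$ be the supremum of $\mathbb E F(\mathcal A)-F^\star$ over all instances.

**Definition.** Let $m\ge1$ and $\kappa\in[0,1]$. A stabilizer has *memory* $(m,\kappa)$ if there is a set $S\subset\{1,\dots,T\}$ with $|S|\le m$, independent of the instance and the seed, with the following property. Whenever two inputs have the same losses and satisfy $\theta_t=\theta'_t$ for $t\in S\cup\{1\}$, their outputs under the same seed are within distance $\kappa\max_t\|\theta_t-\theta_t'\|$.

Any function of $m$ predetermined checkpoints has memory $(m,0)$. A filter $\Pi_{\mathcal K}(\sum_tw_t\theta_t)$ with weights of either sign has memory $(|S|,\kappa)$ if $\sum_{t\notin S}|w_t|\le\kappa$.

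EMA outputs $\tilde\theta_T$, where $\tilde\theta_1=\theta_1$ and $\tilde\theta_t=(1-\gamma_t)\tilde\theta_{t-1}+\gamma_t\theta_t$ with $\gamma_t\in[0,1]$. If $\gamma_t$ is nonincreasing, its weight outside the last $m$ iterates is at most $e^{-m\gamma_T}$. It therefore has memory $(m,e^{-m\gamma_T})$.

**Notation.** Logarithms are natural, $O(\cdot)$ hides universal constants, and vector inequalities are coordinatewise. For sets of real times, $|\cdot|$ is Lebesgue measure. We assume $T\ge4$.

## 3 Every stabilizer with short memory is suboptimal

### 3.1 The lower bound

We begin with the main result. All proofs are in Appendix A.

**Theorem 1.** *Fix an admissible schedule, a number $\eta\in(0,\eta_T]$, and a stabilizer $\mathcal A$ with memory $(m,\kappa)$. With the convention $1/0=\infty$, put*
$$N=\min\Big\{\frac{R^2}{G^2\eta^2},\ \frac1{\mu\eta}\Big\},\qquad L=\log\frac Nm .$$
*If $L\ge100$, there is an instance with exact gradients on which*
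$$\mathbb E F(\mathcal A)-F^\star\ \ge\ \frac{G^2\eta}{4}\Big((1-\kappa)L-15\log L\Big).$$
*Its dimension is $O\big(L^3\log^2N+L^4\log T\,\log(2\eta_1/\eta_T)\big)$. The objective is differentiable at $\theta_1,\dots,\theta_T$, and the projection is never active.*

For either standard schedule, $\eta=\eta_T$ gives $N=T$ and dimension $O(\log^6T)$. The proof also shows that the bound with $\kappa=0$ holds at every point in the affine hull of the checkpoints. So it survives even if the merging coefficients are tuned with full knowledge of $F$.

**How the construction works.** The iterate has three parts. The first oscillates at every step, which creates slack of about $G^2\eta/2$ in the subgradient inequalities. The second spends this slack to climb slowly before each checkpoint. The third is a single coordinate that points toward the minimizer between checkpoints but vanishes at every checkpoint. Reflecting that coordinate gives two objectives that the checkpoints cannot distinguish and that have no good point in common.

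### 3.2 EMA is optimal for its memory

**Theorem 2.** *Use either standard schedule, so that $G^2\eta_T$ equals $GR/\sqrt T$ or $G^2/(\mu T)$.*

*(a) For $1\le m\le T/4$ and $L=\log(T/m)$,*
$$\inf_{\mathcal A\text{ with memory }(m,0)}\mathrm{Err}_T(\mathcal A)=\frac{G^2\eta_T}{4}\big(L+O(1+\log L)\big).$$

*(b) Suppose $\gamma_t$ is nonincreasing, $\gamma_t^{-1}-\gamma_{t-1}^{-1}\le1$, and $\gamma_T\ge8\log T/T$. With $\Gamma=\log(\gamma_TT)$,*
$$\mathrm{Err}_T(\mathrm{EMA})=\frac{G^2\eta_T}{4}\big(\Gamma+O(\log\Gamma)\big).$$
*In particular, for fixed $\beta\in[0,1)$, both $\gamma_t=T^{-\beta}$ and $\gamma_t=t^{-\beta}$ give error $(\frac{1-\beta}4+o(1))G^2\eta_T\log T$. One instance for each $T$ attains this for all $\beta$.*

*(c) The infimum of $\mathrm{Err}_T(\mathrm{EMA})$ over constant parameters $\gamma\in[0,1]$ is $(\frac14+o(1))G^2\eta_T\log\log T$.*

Comparing (a) with (b), **no rule that reads $1/\gamma_T$ predetermined iterates improves on the leading constant of EMA.**

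### 3.3 Retuning a horizon-free schedule does not remove the loss

**Theorem 3.** *There is a universal $c>0$ with the following property. Fix an infinite admissible schedule and a nondecreasing sequence $m_T=o(T)$. Let $\mathcal A_T$ have memory $(m_T,\frac12)$, and put $L_T=\log(T/m_T)$. Then, for infinitely many $T$,*
$$\mathrm{Err}_T(\mathcal A_T)\ge\begin{cases}c\,GR\sqrt{L_T/T},&\mu=0,\\[2pt] c\,G^2L_T/(\mu T),&\mu>0,\ R=G/\mu.\end{cases}$$
*For $m_T=\lceil T^\beta\rceil$ with $\beta\in[0,1)$, both rates are attainable.*

This includes EMA with $\gamma_t=t^{-\beta}$ or $T^{-\beta}$, which has memory $(\lceil T^\beta\rceil,1/e)$.

## 4 Discussion and conclusion

To leading order, the worst-case loss of EMA is determined by how much of the run it forgets. Our results are asymptotic, and we have not optimized the threshold $L\ge100$. Three restrictions cannot simply be dropped.

**Predetermined checkpoints.** A uniformly random iterate from the last quarter of a standard run has expected error $O(G^2\eta_T)$, by Lemma 5. We leave open the power of deterministic rules that choose their checkpoints adaptively.

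**Monotone schedules.** In the convex case, a horizon-free schedule with restarts has optimal iterates at geometrically spaced times (Kornowski and Shamir, 2026, Section 6). One checkpoint then suffices.

**Growing dimension.** With exact subgradients and constant step $\eta$, the last iterate has error at most $(d+\frac12)G^2\eta+\|\theta_1-\theta^\star\|^2/(2T\eta)$ (Beretta et al., 2026, Theorem 3). So Theorem 1 requires $d=\Omega(\log T)$ in general. We do not know the best power of $\log T$.

## A Proofs

### A.1 Proof of Theorem 1

Replacing $(F,\mu,\eta_t,\eta)$ by $(F/G,\mu/G,G\eta_t,G\eta)$, we may assume $G=1$. Set $\eta_{T+1}=\eta_T$ and $\tau_t=\sum_{i<t}\eta_i$. Define
$$\delta=\frac1L,\quad \ell=\frac{\eta}{\delta^6},\quad \Theta=L-9\log L,\quad \varepsilon=\frac{(1-20\delta)\eta}2,\quad \lambda=\frac\eta4(\Theta-26).$$
We will use the following bounds throughout:
$$\delta\le\tfrac1{100},\qquad N\ge e^L,\qquad \mu\eta\le\tfrac1N,\qquad \eta^2N\le R^2,\qquad 0<\lambda\le\tfrac{\eta}{4\delta}.$$
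Let $\Sigma=\{\tau_s:s\in S\cup\{1\}\}$ and $E_0=\{\tau\in\mathbb R:\operatorname{dist}(\tau,\Sigma)\le\ell\}$. Then $|E_0|\le4m\ell$, so $e^\Theta|E_0|\le4\delta^3\eta N$.

The first lemma decides when to climb and on what time scale. Negative times are allowed; their effect is absorbed into the initial point.

**Lemma 1.** *There are increasing sets $(E_\vartheta)_{0\le\vartheta\le\Theta}$ starting at $E_0$, with $|E_\vartheta|=e^\vartheta|E_0|$, and a piecewise affine function $r:U\to[2\ell,|E_\Theta|]$ on $U=E_\Theta\setminus E_0$, such that*
$$\int_U\frac{\mathbf 1\{u\le\tau\le u+r(u)\}}{r(u)}\,du\ \ge\ \Theta-\vartheta\qquad\text{for all }\tau\in E_\vartheta .$$
*Moreover, $E_\vartheta\supset[\max E_0-2\ell e^\vartheta,\ \max E_0]$.*

*Proof.* As $\vartheta$ increases, keep the right endpoint of each component fixed, and move its left endpoint leftward at speed equal to the component's length. Merge components when they touch. There are finitely many merges, and between them every length grows at exponential rate one. This gives the formula for $|E_\vartheta|$ and the last assertion.

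Each $u\in U$ is passed exactly once by a left endpoint. Let $r(u)$ be the length of that component at that moment. Now fix $\tau\in E_\vartheta$ and follow the component containing it for $\vartheta'\in[\vartheta,\Theta]$. Between merges, its left endpoint $u$ satisfies $u\le\tau\le u+r(u)$ and $|du|=r(u)\,d\vartheta'$. Integrating proves the inequality. ∎

The second lemma builds the slow motion. Property (b) says that its negative velocity is an $\varepsilon$-subgradient of $\langle a,\cdot\rangle$ restricted to the nonnegative orthant.

**Lemma 2.** *In dimension $O(L^3\log^2N)$ there are a vector $a\ge0$ and a Lipschitz path $p(\tau)\ge0$, $\tau\in\mathbb R$, with the following properties. Here $n=a+p'$, and statements about $n$ hold almost everywhere.*

*(a) $\|a\|\le\delta^2$, $\ \|n\|\le2\delta/3$, and $\|p\|^2\le4\delta^3\eta^2N$.*

*(b) $n\ge0$ and $\langle n(\tau),p(\tau)\rangle\le\varepsilon$.*

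*(c) $\langle a,p(\tau)\rangle\ge\frac\eta4(\Theta-\vartheta-26)$ for all $\tau\in E_\vartheta$.*

*Proof.* Let $J=\lceil2L\log N\rceil$ and $r_j=\ell(1+\delta)^j$. Since $r_J\ge\ell N\ge|E_\Theta|$, the sets
$$U_j=\{u\in U:r_{j-1}<r(u)\le r_j\},\qquad1\le j\le J,$$
partition $U$. Put $q_j=\eta/\delta^4+\delta r_j/J$. Then
$$\sum_{j=1}^J\frac1{r_j}\le\frac{\delta^5}{\eta},\qquad\sum_{j=1}^J\frac{q_j}{r_j}\le2\delta.\tag{1}$$
Cut each $U_j$, from left to right, into *cells* $C=U_j\cap(b_{i-1},b_i]$ of measure $q_j$. Discard the final remainder, which has measure less than $q_j$.

Let $\sigma=2\varepsilon/(1+2\delta)\le\eta$ and $\psi(x)=(\sqrt x-\sqrt\eta/\delta)_+$. Then
$$0\le\psi'\le\frac{\delta}{2\sqrt\eta},\qquad\psi\psi'\le\frac12,\qquad(1-\delta)\sqrt{q_j}\le\psi(q_j)\le\sqrt{q_j}.$$
To the cell $C=U_j\cap(b_{i-1},b_i]$ attach the pulse
$$y_C(\tau)=\sqrt\sigma\;\psi\big(|C\cap(-\infty,\tau]|\big)\Big(1-\frac{(\tau-b_i)_+}{2r_j}\Big)_+ .$$
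It *fills* on $(b_{i-1},b_i)$, *drains* on $(b_i,b_i+2r_j)$ at speed $a_j:=\sqrt\sigma\psi(q_j)/(2r_j)$, and vanishes outside $(b_{i-1},b_i+2r_j)$.

Give scale $j$ its own $k_j=\lceil2r_j/q_j\rceil+1\le3r_j/q_j$ coordinates, and assign its cells to them cyclically. Consecutive cut points are at least $q_j$ apart, so pulses sharing a coordinate do not overlap. Let each coordinate of $p$ be the sum of its pulses, and let $a$ equal $a_j$ on the coordinates of scale $j$. The dimension is at most $3J^2/\delta$. By (1),
$$\|a\|^2\le\sum_j\frac{3r_j}{q_j}\cdot\frac{\eta q_j}{4r_j^2}\le\delta^5,\qquad\|p\|^2\le\sigma|U|\le4\delta^3\eta^2N .$$

Consider a coordinate of scale $j$. Its entry of $n$ is $0$ while a pulse drains, and is $a_j+\sqrt\sigma\psi'\mathbf 1\{\tau\in C\}$ while a cell $C$ fills. At other times its entry of $n$ is $a_j$ and its entry of $p$ is zero. At most one cell per scale is filling, and $\tau$ belongs to at most one cell overall. Hence $n\ge0$, $\|n\|\le\|a\|+\delta/2$, and
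$$\langle n,p\rangle\le\frac\sigma2+\sum_j\frac{\sigma q_j}{2r_j}\le\varepsilon .$$
This proves (a) and (b).

For (c), a cell of scale $j$ with $b_i\in[\tau-r_j,\tau]$ contributes at least $\sigma(1-\delta)^2q_j/(4r_j)$ to $\langle a,p(\tau)\rangle$. These cells cover $U_j\cap[\tau-r_j,\tau]$ except for measure at most $q_j$. By (1) and Lemma 1,
$$\langle a,p(\tau)\rangle\ge\frac{\sigma(1-\delta)^2}4\Big(\sum_j\frac{|U_j\cap[\tau-r_j,\tau]|}{r_j}-2\delta\Big)\ge\frac{\sigma(1-\delta)^2}4\Big(\frac{\Theta-\vartheta}{1+\delta}-2\delta\Big).$$
Finally, $\sigma(1-\delta)^2/(1+\delta)\ge(1-25\delta)\eta$ and $\delta\Theta\le1$. ∎

Define the hidden coordinate
$$\zeta(\tau)=-2\lambda\min\{1,\operatorname{dist}(\tau,\Sigma)/\ell\}.$$
It vanishes on $\Sigma$ and is $(\delta^5/2)$-Lipschitz. We also have
$$\lambda+\zeta(\tau)/2\le\langle a,p(\tau)\rangle\qquad\text{for all }\tau.\tag{2}$$
On $E_0$ this follows from Lemma 2(c), and off $E_0$ the left side is zero.

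For $1\le t\le T+1$, write $p_t=p(\tau_t)$, $\zeta_t=\zeta(\tau_t)$ and $\phi_t=\langle a,p_t\rangle$. The index $0$ denotes a comparison point, with $p_0=0$, $\zeta_0=-2\lambda$ and $\phi_0=0$. The next lemma adds the oscillating part.

**Lemma 3.** *In dimension $O(L^4\log T\log(2\eta_1/\eta_T))$ there are vectors $\xi_0=0,\xi_1,\dots,\xi_{T+1}$ with the following properties. Put*
$$\theta_t=(p_t,\zeta_t,\xi_t),\qquad g_t=\frac{\theta_t-\theta_{t+1}}{\eta_t},\qquad h_t=g_t-\mu\theta_t,\qquad\omega=\frac{\delta^2\eta}8 .$$
*Then every $\theta_t$ has norm less than $2\delta R$. For $1\le t\le T$ we have $\|g_t\|\le1-8\delta$ and*
$$\langle h_t,\theta_t-\theta_s\rangle\ge\phi_t-\phi_s+\omega\qquad\text{for all }s\in\{0,\dots,T\}\setminus\{t\}.\tag{3}$$

*Proof.* Group the times $1,\dots,T+1$ by $\lfloor\log_2(\eta_t/\eta_T)\rfloor$, and give the groups mutually orthogonal subspaces. Within each group choose unit vectors $v_t$ with $|\langle v_s,v_t\rangle|\le\delta^2/100$ for $s\ne t$. Normalized random sign vectors achieve this in dimension $O(L^4\log T)$, by Hoeffding's inequality and a union bound.

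Call the case $\mu\eta_1>2/3$ *exceptional*. In that case replace $v_1,v_2$ by two opposite unit vectors in one new direction. Set
$$\xi_t=\rho_tv_t,\qquad\rho_t^2=\varepsilon\eta_t+\delta^2\eta_t^2\le\eta_t^2 .$$
The radii $\rho_t$ are nonincreasing and differ by at most a factor $2$ within a group. Apart from the exceptional pair $\{1,2\}$, distinct $s,t\ge1$ therefore satisfy
$$|\langle\xi_s,\xi_t\rangle|\le\frac{\delta^2}{50}\min\{\eta_s,\eta_t\}^2.\tag{4}$$
Note that $\mu\varepsilon\le1/(2N)\le\delta^2/100$. In the exceptional case this gives $\varepsilon\le\delta^2\eta_1/60$, and admissibility gives $\eta_2\ge\eta_1/3$.

*Norms.* Write $x_t=(p_t,\zeta_t)$. For every $t\ge0$,
$$\|x_t\|^2\le4\delta^3\eta^2N+\frac{\eta^2}{4\delta^2}\le5\delta^3\eta^2N.\tag{5}$$
Since $\eta_1\le R$ and $\eta\le R/\sqrt N$, we obtain $\|\theta_t\|^2\le(5\delta^3+N^{-1/2}+\delta^2)R^2<4\delta^2R^2$.

Lemma 2(a) and the Lipschitz bound on $\zeta$ give $\|x_t-x_{t+1}\|\le\delta\eta_t$. By (4),
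$$\frac{\|\xi_t-\xi_{t+1}\|^2}{\eta_t^2}\le\frac{2\varepsilon}{\eta}+2\delta^2+\frac{\delta^2}{25}\le(1-9\delta)^2 .$$
For the exceptional first step, the left side is instead at most $4\rho_1^2/\eta_1^2\le5\delta^2$. In both cases $\|g_t\|\le1-8\delta$.

*The slow part of (3).* Let $\bar n_t\ge0$ be the average of $n$ over $[\tau_t,\tau_{t+1}]$, so that $(p_t-p_{t+1})/\eta_t=a-\bar n_t$. Since $p'\ge-a$, we have $p_t\le p(\tau)+\eta_ta$ on this interval. Lemma 2 then gives $\langle\bar n_t,p_t\rangle\le\varepsilon+\delta^3\eta_t$. As $\langle\bar n_t,p_s\rangle\ge0$,
$$\langle a-\bar n_t,\,p_t-p_s\rangle\ge\phi_t-\phi_s-\varepsilon-\delta^3\eta_t .$$
Next, $(\zeta_t-\zeta_{t+1})(\zeta_t-\zeta_s)/\eta_t\ge-\delta^5\lambda\ge-\delta^3\eta$. By (5), $-\mu\langle x_t,x_t-x_s\rangle\ge-10\delta^3\eta$. So the coordinates $(p,\zeta)$ contribute at least
$$\phi_t-\phi_s-\varepsilon-12\delta^3\eta_t$$
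to the left side of (3).

*The oscillating part of (3).* The coordinates $\xi$ contribute
$$\frac1{\eta_t}\Big[(1-\mu\eta_t)\big(\rho_t^2-\langle\xi_t,\xi_s\rangle\big)-\langle\xi_{t+1},\xi_t\rangle+\langle\xi_{t+1},\xi_s\rangle\Big].\tag{6}$$
Suppose first that $\mu\eta_t\le2/3$. Each inner product in (6) either obeys (4) or has a favorable sign. Thus (6) is at least
$$(1-\mu\eta_t)(\varepsilon+\delta^2\eta_t)-\tfrac3{50}\delta^2\eta_t\ \ge\ \varepsilon+\big(\tfrac13-\tfrac1{100}-\tfrac3{50}\big)\delta^2\eta_t\ \ge\ \varepsilon+\tfrac14\delta^2\eta_t .$$
Otherwise $t=1$ and the case is exceptional. The first and last terms in (6) are then nonnegative, using $\mu\eta_1\le1$. So (6) is at least
$$\rho_1\rho_2/\eta_1\ge\delta^2\eta_1/3\ge\varepsilon+\delta^2\eta_1/4 .$$
Adding the two parts proves (3), because $\delta^2/4-12\delta^3\ge\delta^2/8$. ∎

*Proof of Theorem 1.* Let $\mathcal K$ be the ball of radius $2\delta R$ about the origin. For $\theta=(p,\zeta,\xi)$ define
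$$F_+(\theta)=\frac\mu2\|\theta\|^2+\max\Big\{\langle a,p\rangle,\ \ \lambda+\frac\zeta2,\ \ \max_{1\le t\le T}\big[\phi_t+\omega+\langle h_t,\theta-\theta_t\rangle\big]\Big\}.$$
This function is $\mu$-strongly convex. On $\mathcal K$, piece $t$ has gradient $g_t+\mu(\theta-\theta_t)$, of norm at most $1-4\delta$. The other two pieces have gradients of norm at most $\frac12+2\delta$. So $F_+$ is $1$-Lipschitz on $\mathcal K$.

At $\theta_s$ with $1\le s\le T$, affine piece $s$ equals $\phi_s+\omega$. By (2) and (3), every other affine piece is at most $\phi_s$. Hence $F_+$ is differentiable at $\theta_s$ with gradient $g_s$. Gradient descent from $\theta_1$ therefore produces exactly $\theta_1,\dots,\theta_T$, without projecting. At $\theta_0$ every affine piece is at most zero, so
$$F_+^\star\le2\mu\lambda^2\le\frac{\eta L^2}{8N}\le\frac\eta4.\tag{7}$$

Let $F_-(p,\zeta,\xi)=F_+(p,-\zeta,\xi)$. Since $\zeta_1=0$, its run from $\theta_1$ is the reflected run, with the same losses. The two runs agree on $S\cup\{1\}$ and are always within distance $4\lambda$. For each seed, the outputs $\hat\theta_\pm$ thus satisfy $\|\hat\theta_+-\hat\theta_-\|\le4\kappa\lambda$. Since $F_\pm(\theta)\ge\lambda\pm\zeta/2$,
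$$F_+(\hat\theta_+)+F_-(\hat\theta_-)\ge2(1-\kappa)\lambda .$$
Average over the seed and use (7). One of the two instances has expected error at least
$$(1-\kappa)\lambda-\frac\eta4\ \ge\ \frac\eta4\big((1-\kappa)L-9\log L-27\big)\ \ge\ \frac\eta4\big((1-\kappa)L-15\log L\big).\qquad∎$$

The affine hull of the checkpoints lies in $\{\zeta=0\}$, where $F_\pm\ge\lambda$. This proves the remark after Theorem 1. The same argument works on the full ball of radius $R$, as in Block et al., where the Lipschitz constant is at most $G+\mu R\le2G$.

### A.2 Proof of Theorem 2

For $\nu>0$, define the Moreau envelope
$$M_\nu(\theta)=\min_{y\in\mathcal K}\Big\{F(y)-F^\star+\frac{\|\theta-y\|^2}{2\nu}\Big\}.$$

**Lemma 4.** $\ \mathbb E M_\nu(\theta_{t+1})\le\mathbb E M_{\nu+2\eta_t}(\theta_t)+G^2\eta_t^2/(2\nu)$.

*Proof.* Condition on the past. Let $y$ attain $M_{\nu+2\eta_t}(\theta_t)$, let $\alpha=\nu/(\nu+\eta_t)$, and put $z=(1-\alpha)\theta_t+\alpha y$. Convexity and nonexpansiveness of the projection give
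$$F(z)\le F(\theta_t)-\alpha\big(F(\theta_t)-F(y)\big),$$
$$\mathbb E\|\theta_{t+1}-z\|^2\le\alpha^2\|\theta_t-y\|^2-2\alpha\eta_t\big(F(\theta_t)-F(y)\big)+G^2\eta_t^2 .$$
Use $z$ as a candidate in $M_\nu(\theta_{t+1})$. The claim follows from $\alpha(1+\eta_t/\nu)=1$ and $\alpha^2/\nu\le1/(\nu+2\eta_t)$. ∎

**Lemma 5.** *Suppose $\eta_t$ is nonincreasing and $t\eta_t$ is nondecreasing. Let $D=\mathbb E\|\theta_{\lceil T/2\rceil}-\theta^\star\|^2$. For $1\le m\le T/4$,*
$$\Phi_m:=\frac1m\sum_{t=T-m+1}^T\big(\mathbb EF(\theta_t)-F^\star\big)\le\frac{G^2\eta_T}4\Big(\log\frac Tm+19\Big)+\frac{2D}{T\eta_T}.$$
*For the standard schedules, $\Phi_m\le\frac14G^2\eta_T(\log(T/m)+83)$.*

*Proof.* Write $\eta=\eta_T$, $s=T-m+1$ and $\Lambda=\sum_{t=s}^T\eta_t$. For $0\le k\le T/2$,
$$\eta\le\eta_{T-k}\le\eta(1+2k/T),\qquad\eta_{T-k}^2\le\eta^2(1+6k/T).$$
Let $y$ attain $M_\Lambda(\theta_s)$. For $t\ge s$,
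$$2\eta_t\,\mathbb E[F(\theta_t)-F(y)]\le\mathbb E\|\theta_t-y\|^2-\mathbb E\|\theta_{t+1}-y\|^2+G^2\eta_t^2 .$$
Summing over $s\le t\le T$ gives $m\eta\,\Phi_m\le\Lambda\big(\mathbb EM_\Lambda(\theta_s)+G^2\eta\big)$.

Now apply Lemma 4 backward at $t=T-k$, for $k=m,\dots,\lfloor T/2\rfloor$, starting from $\nu=\Lambda$. At step $k$ we have $\nu\ge\eta(2k-m)$, and the final parameter is at least $\eta T/2$. Therefore
$$\mathbb EM_\Lambda(\theta_s)\le\frac D{\eta T}+\frac{G^2\eta}2\sum_{k=m}^{\lfloor T/2\rfloor}\frac{1+6k/T}{2k-m}\le\frac D{\eta T}+\frac{G^2\eta}4\Big(\log\frac Tm+8\Big).$$
The first claim follows from $\Lambda/(m\eta)\le1+2m/T\le3/2$ and $(2m/T)\log(T/m)\le1$.

For the standard convex schedule, $D\le4R^2=4G^2T\eta^2$. For $\eta_t=1/(\mu t)$, Lemma 1 of Rakhlin et al. (2012) states that $\mathbb E\|\theta_t-\theta^\star\|^2\le4G^2/(\mu^2t)$, so $D\le8G^2T\eta^2$. This gives the second claim. ∎

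*Proof of (a).* The average of the last $m$ iterates has error at most $\Phi_m$. The lower bound is Theorem 1 if $L\ge100$, and is trivial otherwise.

*Proof of (b).* For $t\ge2$ the EMA weights are $w_t=\gamma_t\prod_{t<i\le T}(1-\gamma_i)$. They are nondecreasing because $\gamma_t^{-1}-\gamma_{t-1}^{-1}\le1$.

The weight outside the last $\lfloor T/4\rfloor$ iterates is at most $e/T^2$. Each iterate has error at most $2GR\le2G^2T\eta_T$, so those iterates contribute $O(G^2\eta_T)$.

The remaining weights are a nonnegative combination of uniform averages of the last $k\le T/4$ iterates. The coefficients $\pi_k$ satisfy $\sum_k\pi_k\le1$ and $\sum_k\pi_k/k=w_T=\gamma_T$. Since $\log(T/k)\le\Gamma+1/(k\gamma_T)$,
$$\sum_k\pi_k\log(T/k)\le\Gamma+1 .$$
Convexity and Lemma 5 give $\mathrm{Err}_T(\mathrm{EMA})\le\frac14G^2\eta_T(\Gamma+O(1))$.

For the lower bound we may assume that $\Gamma$ is large. With $m=\lceil(\log\Gamma)/\gamma_T\rceil$, EMA has memory $(m,1/\Gamma)$, and $\Gamma-\log(2\log\Gamma)\le\log(T/m)\le\Gamma$. Theorem 1 yields
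$$\mathrm{Err}_T(\mathrm{EMA})\ge\tfrac14G^2\eta_T\big(\Gamma-O(\log\Gamma)\big).\tag{8}$$
This step uses only that $\gamma_t$ is nonincreasing and $\Gamma$ is large.

To get one instance for all $\beta$, normalize $G=1$ and take $F_+$ from Appendix A.1 with $S=\{T\}$ and $\eta=\eta_T$. Let $k=\lceil T^\beta\log T\rceil$. For large $T$ we have $\log k\le\Theta$ and $k\le T/2$. Each $t>T-k$ satisfies $\tau_T-\tau_t\le2\eta k\le\ell k$, so $\tau_t\in E_{\log k}$ by Lemma 1. Lemma 2(c) gives
$$\phi_t\ge\tfrac\eta4\big((1-\beta)\log T-O(\log\log T)\big).$$
These times carry weight at least $1-1/T$, and every $\phi_t$ is nonnegative. The claim follows from $F_+(\tilde\theta_T)\ge\sum_tw_t\phi_t$ and (7).

*Proof of (c).* The upper bound is (b) with $\gamma=8\log T/T$. If $\gamma\ge\log T/(4T)$, the lower bound follows from (8).

For smaller $\gamma$, the initial point has weight $(1-\gamma)^{T-1}\ge T^{-1/3}$ when $T$ is large. Take $\mathcal K=[0,R/2]$, $\theta_1=R/2$ and $F(\theta)=G\theta/2+\mu\theta^2/2$. The error is at least $GRT^{-1/3}/4$, which exceeds $G^2\eta_T\log\log T$ for large $T$. ∎

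### A.3 Proof of Theorem 3

Rescale so that $G=R=1$ and $\mu\in\{0,1\}$. As before, let $\tau_T=\sum_{t<T}\eta_t$.

**Small steps leave the minimizer undetermined.** Fix a smooth odd function $B$ supported in $(-1,1)$, with $|B''|\le1/5$ and $B'(0)\ne0$. Then $c_B:=-\min_x(x^2/2+B(x))$ is positive.

Let $\chi\in(0,2]$ be such that $\Delta=\frac12\prod_{t<T}|1-\chi\eta_t|$ is positive. On $[-\frac12,\frac12]$, with $\theta_1=\frac12$, consider
$$H_\pm(\theta)=\chi\theta^2/2\pm\chi\Delta^2B(\theta/\Delta).$$
Both functions are $(4\chi/5)$-strongly convex and $1$-Lipschitz, with minimum $-c_B\chi\Delta^2$. Up to time $T$, gradient descent on $\chi\theta^2/2$ stays in $\{|\theta|\ge\Delta\}$, where the perturbation vanishes. So the two instances give a stabilizer identical inputs. Since $H_++H_-\ge0$, we obtain
$$\mathrm{Err}_T(\mathcal A_T)\ge c_B\chi\Delta^2\qquad\text{whenever }4\chi/5\ge\mu.\tag{9}$$

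**The convex case.** Suppose $\mathrm{Err}_T(\mathcal A_T)<c\sqrt{L_T/T}$ for all large $T$. Theorem 1 with $\eta=\min\{\eta_T,T^{-1/2}\}$ has $N\ge T$, and gives $\mathrm{Err}_T(\mathcal A_T)\ge\eta L_T/10$ for large $T$. Since $L_T\to\infty$, this forces $\eta_T\le10c/\sqrt{TL_T}$ for all large $T$.

Monotonicity of $m_T$ gives $L_t\ge L_T-\log(T/t)$ for $t\le T$. Thus $L_t\ge L_T/2$ when $T/L_T^2\le t\le T$ and $T$ is large. Splitting the sum at $T/L_T^2$, we get for large $T$
$$1+\tau_T\le C+\frac{20c\sqrt T}{L_T}+20\sqrt2\,c\sqrt{T/L_T}\le30c\sqrt{T/L_T},$$
where $C$ does not depend on $T$. Take $\chi=1/(2+2\tau_T)$, so that $\Delta\ge1/4$. Then (9) gives error at least $\frac{c_B}{960c}\sqrt{L_T/T}$. This is a contradiction when $c^2<c_B/960$.

**The strongly convex case.** Suppose $\mathrm{Err}_T(\mathcal A_T)<cL_T/T$ for all large $T$, with $c\le1/100$. Theorem 1 with $\eta=\min\{\eta_T,1/T\}$ similarly forces $\eta_T\le1/(10T)$ for all large $T$.

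Choose $\chi\in\{5/4,4/3\}$ with $\chi\eta_1\ne1$. Admissibility gives $\chi\eta_t\le8/9$ for $t\ge2$. Hence $\Delta\ge c'T^{-1/4}$ for some $c'>0$ independent of $T$. Now (9) gives error at least $c_Bc'^2T^{-1/2}$, a contradiction because $L_T\le\log T$.

**Attainability.** Average the last $\lceil T^\beta\rceil$ iterates and apply Lemma 5. For $\mu=1$ use the standard schedule. For $\mu=0$ use $\eta_t=\big(t(1+(1-\beta)\log t)\big)^{-1/2}$, which satisfies the hypotheses of that lemma, together with $D\le4$. ∎
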